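# Do Quartet Concordance Factors Waste Genes in Level-1 Blob Reconstruction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for inferring hybridization under the network multispecies coalescent reduce gene trees to quartet concordance factors (qCFs). Dai and Molloy recently showed that, given the tree of blobs, a level-1 blob can be reconstructed quickly from qCFs. Their bound on the number of genes is quadratic in the inverse of the smaller inheritance proportion. Here, we determine how far this bound can be improved. Consider blobs of degree $m\ge 10$ whose non-reticulation edges have length at least a known $f\le 1$ and whose inheritance proportions are at least $\gamma$. Assume that the unrooted gene tree topologies are complete and error-free. Up to factors polynomial in $m$, $1/f$, and $\log(1/\gamma)$, the worst-case number of genes needed to recover the hybrid and the circular order is

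$$\frac1\gamma+\frac{e^{-fm}}{\gamma^2}\ \text{ from qCFs},\qquad\text{and}\qquad \frac1\gamma+\frac{e^{-(\sqrt{2f}+O(f))m}}{\gamma^2}\ \text{ from gene trees}.$$

The second rate is attained by an algorithm, called NetSieve, that filters genes before counting quartets. It has the same asymptotic running time as the fast mode of Dai and Molloy's method. The lower bound for qCFs applies to every function of the complete qCF table. In particular, there are networks on $\log^2(1/\gamma)$ taxa for which $\gamma^{-1-o(1)}$ gene trees suffice, whereas every qCF method needs $\gamma^{-2+o(1)}$ genes. Up to a factor of $\log m$, the gap between the two worst-case requirements is never more than quadratic.

**2012 ACM Subject Classification** Applied computing → Molecular evolution

**Keywords and phrases** Phylogenetic Networks, Sample Complexity, Quartets, Network Multispecies Coalescent

## 1 Introduction

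A hybrid species may inherit only a small fraction $\gamma$ of its genome from one of its parents. Under the Network Multispecies Coalescent (NMSC) [18], these genes must be detected against the discordance caused by incomplete lineage sorting (ILS). About $1/\gamma$ genes are needed to sample one of them at all. About $1/\gamma^2$ genes are needed to notice a shift of size $\gamma$ in the frequency of a common pattern. This paper asks which of the two rates governs network reconstruction.

Methods such as SNaQ [16] and NANUQ+ [1] summarize gene trees by their *quartet concordance factors (qCFs)*, the frequencies of the three topologies on each set of four species. The most relevant method for us is NetCS, due to Dai and Molloy [6]. Given the tree of blobs and $k$ gene trees on $n$ species, its fast mode finds the hybrid and circular order of every level-1 blob of degree at least 5 in $O(n\log(n)k)$ time. Its hybrid detection step is consistent. Its remaining steps succeed with probability $1-\epsilon$ from $O(\pi^{-2}\log(n/\epsilon))$ genes, where the tolerance $\pi$ is the smallest gap between the qCFs of a displayed and a non-displayed quartet of a 4-blob. If the blob has edges of length $f$, then $\pi$ can be of order $\gamma f$, giving a rate of $1/\gamma^2$.

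Related bounds concern other resources or other models. Frohn et al. determined the number of quarnet queries needed for level-1 networks [10]. They also bounded the sequence length sufficient under a model without ILS [11]. For species trees, Shekhar, Roch, and Mirarab showed that exact ASTRAL needs $\Theta(f^{-2}\log n)$ genes [15], and Mossel and Roch related the number of genes to their length through sparse signal detection [14]. Five-taxon topologies identify some features that qCFs do not, such as root locations [2, 5]. In contrast, the features studied here are identifiable from qCFs [3, 16]. To our knowledge, it was not known whether reducing gene trees to qCFs substantially increases the number of genes needed to recover them.

We show that it does when the blob is large and its edges are short. Suppose that the blob has degree $m$ and edges of length $f$. ILS imitates inheritance from the minor parent when the hybrid lineage travels along the cycle without coalescing. Within a quartet, this lineage may need to avoid only one other lineage, which happens with probability about $e^{-fm}$. Within the full gene tree, it must avoid a crowd of about $\sqrt{2/f}$ lineages, which happens with probability about $e^{-\sqrt{2f}\,m}$. We prove that these two probabilities determine the sample complexity for the two kinds of data. The main difficulty is to show that no combination of the $\Theta(m^4)$ dependent qCFs, linear or otherwise, can recover the benefit of the crowd.

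Section 2 gives the model and notation. Section 3 presents NetSieve and its guarantee. Section 4 proves the lower bounds and derives the separation. We close in Section 5 with implications and open questions.

## 2 Background

We follow the terminology of [6]. Logarithms are natural, and all implicit constants are absolute.

**Networks and Blobs.** Networks are binary, level-1, and metric, with edge lengths in coalescent units. A non-trivial *blob* is a cycle with one hybrid vertex. The *tree of blobs (TOB)* contracts each blob to a vertex. Deleting a blob of degree $m$ partitions the taxa into $m$ *blocks*. We choose one *representative* taxon from each block. For the analysis, we name the representatives $h,1,\dots,m-1$ in circular order, where $h$ is in the hybrid block. The cycle vertex corresponding to $i$ is $u_i$.

**Arms and Routes.** In the rooted network, the cycle consists of two directed paths from a *top* vertex to $u_h$. The top is either some $u_\tau$ or the root, which is suppressed in the semi-directed network. In the latter case, we give its position as a half-integer $\tau$. Representatives $i<\tau$ lie on the *left arm*, and representatives $i>\tau$ lie on the *right arm*. Backward in time, the lineage of $h$ takes the *left route* or the *right route*, entering the corresponding path at its bottom. The probabilities $g_L$ and $g_R=1-g_L$ of these routes are the inheritance proportions. We do not assume that $\tau$ is known.

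**Model and Data.** The data are $k$ independent unrooted gene tree topologies from the NMSC, each containing one lineage from every species. We use two standard properties of the coalescent. First, its restriction to a subset of taxa is the coalescent on that subset. Second, conditional on the timed genealogy of the other lineages in a population, an additional lineage joins each of them at rate 1 until its first merger.

**Sample Complexity.** Throughout, $m\ge10$, $0<f\le1$, and $0<\gamma\le1/2$. The class $\mathcal C(m,f,\gamma)$ consists of networks with a specified blob of degree $m$ such that $g_L,g_R\ge\gamma$ and every non-reticulation edge of the blob has length at least $f$ in the semi-directed network. The other parameters are unrestricted.

An estimator is given the TOB, the vertex of the specified blob, $f$, and $\gamma$, and it may be randomized. Let $k_{\rm tree}(m,f,\gamma)$ be the least $k$ for which some estimator returns the hybrid block and circular order with probability at least $7/8$ throughout the class. Define $k_{\rm qCF}(m,f,\gamma)$ in the same way for estimators that see the gene trees only through the observed qCFs of all four-taxon subsets. We write

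$$\delta=1-e^{-f}\in[f/2,f],\qquad \lambda=\sqrt{2f}-f\in(0,1/2].$$

**Quartet Contrasts.** For a gene tree and four taxa, let

$$D(x,y;a,b)=\mathbf 1[xa|yb]-\mathbf 1[xb|ya],$$

and let $\hat D$ be its average over the genes. This is the gene tree analogue of the numerator of the ABBA–BABA statistic [7]. It changes sign if $x,y$ are exchanged or if $a,b$ are exchanged.

Conditional on the left route, quartets of representatives are distributed as on the caterpillar species tree with leaf order $h,1,\dots,m-1$. For the right route, the order is $1,\dots,m-1,h$. The network above the top does not matter: if no two of the four lineages have coalesced below the top, then at least three pass through it, and they are exchangeable. If the quartet in the caterpillar has internal length $d$, each of the two discordant topologies has probability $e^{-d}/3$ [2]. Hence

$$\mathbb E[D(x,y;a,b)\mid\text{route}]=\begin{cases}0&\text{if the caterpillar displays }xy|ab,\\ 1-e^{-d}\ge\delta&\text{if it displays }xa|yb.\end{cases}\tag{1}$$

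## 3 Methods

NetSieve has the following input and output.

- **Input:** the TOB, a vertex of degree $m\ge10$, $k$ gene trees, the length bound $f$, and an error probability $\epsilon\in(0,1)$.
- **Output:** the hybrid block and circular order of the corresponding blob.

The algorithm first does everything that is possible without detecting the minor parent. This leaves a constant number of decisions, which it makes by evaluating quartet contrasts on filtered genes.

### 3.1 Candidate Scanning and Sorting

Call the pairing $xy|ab$ *flat* if $|\hat D(x,y;a,b)|\le\delta/4$. Let $\mathcal E$ be the event that every contrast on the representatives is within $\delta/4$ of its mean, with strict inequality. By Hoeffding's inequality,

$$\mathbb P(\mathcal E^c)\le 2m^4e^{-k\delta^2/32}.\tag{2}$$

On $\mathcal E$, a contrast with mean zero is flat, and one whose mean has magnitude at least $\delta/2$ is not flat. Any contrast that is not flat has the sign of its mean. The next lemma adapts the scan-and-sort strategy of [6].

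▶ **Lemma 1.** *On $\mathcal E$, the following tasks can be performed with $O(m\log m)$ contrasts.*

*(a) Find five representatives, one of which is $h$.*

*(b) Sort any set of at least five non-hybrid representatives, up to reversal, an exchange of the first two, and an exchange of the last two.*

**Proof.** By (1), the only flat pairing of four non-hybrid representatives is the one displayed by the caterpillar. Call $y$ a *middle* of a set of five representatives if the other four can be named $a,b,c,d$ so that $ab|cd$, $ab|yc$, and $ay|cd$ are all flat. Among five non-hybrid representatives, the third in order is the unique middle.

We claim that $h$ is never a middle. If $ab|cd$ is flat, we may assume by symmetry that $a,b$ precede $c,d$. By (1), the contrasts for $ab|hc$ and $ah|cd$ have means of magnitude at least $g_L\delta$ and $g_R\delta$, respectively. One of these is at least $\delta/2$, proving the claim.

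For (a), note that any six representatives include five non-hybrids. We can therefore discard a middle of some five of them, and repeat until five representatives remain.

For (b), discard middles until four taxa remain. These are the first two and the last two, and their flat pairing separates the two ends. Choose $x$ from one end and $y$ from the other. For discarded taxa $s,t$, the pairing $xs|ty$ is flat exactly when $s$ is nearer than $t$ to $x$. Merge sort completes the task. ◀

### 3.2 Gene Filtering

When lineages enter a coalescent population at a large rate $1/f$, their number equilibrates near $\sqrt{2/f}$. Foutel-Rodier, Lambert, and Schertzer proved this for Poisson arrivals [9]. We need exponential moment bounds for deterministic arrivals.

▶ **Lemma 2.** *Suppose that $s$ lineages enter a coalescent population at times $0=t_1<\dots<t_s$. Let $K_t$ be the number of lineages present at time $t$.*

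*(a) If $t_{i+1}-t_i\ge f$ for all $i$, then $\mathbb E\exp(-\int_0^{t_s}K_t\,dt)\le 2s^2e^{-\lambda s}$.*

*(b) If $t_i=(i-1)f$ for all $i$, then $\mathbb E\exp(\int_0^{sf}K_t\,dt)\le e^{(\sqrt{2f}+3f)s}$.*

Appendix A gives the proof. It uses a potential function that is unchanged when a lineage arrives.

Let $W$ be a set of representatives on one arm, and suppose that the lineage of $y\notin W$ passes through the lowest vertex of $W$. We say that $y$ *escapes* $W$ if its lineage reaches the highest vertex of $W$ without joining the lineage of any taxon in $W$. By convention, every lineage escapes the empty set. Lemma 2(a) gives

$$\mathbb P(y\text{ escapes }W)\le 2m^2e^{-\lambda|W|}.\tag{3}$$

Escape is not observed in an unrooted topology, so we use observable substitutes. Let $C$ be a set of at least $m-5$ non-hybrid representatives, listed in increasing order as

$$p,\ z_1,\dots,z_\ell,\ b,\ a.$$

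Put $Z=\{z_1,\dots,z_\ell\}$, so $\ell\ge m-8$. A representative $x\notin C$ is *admissible* if $x=h$ or $x<z_1$. For $y\in\{x,p\}$, restrict the gene tree to $Z\cup\{y\}$ and delete the neighbor of $y$. This splits $Z$ into two nonempty sets, called the *sides* of $y$.

▶ **Definition 1** (Filters). *Let $r=\lceil\lambda^{-1}\log(4m^3/\delta)\rceil$. Every gene passes the filter $F_0$. If $\ell>3r$, divide $Z$ into consecutive intervals $Z_0,Z_1,Z_2,Z_3$, the last three of size $r$, and define two more filters.*

- *A gene passes $F_1$ if, for at least one $y\in\{x,p\}$, neither side of $y$ is contained in $Z_0$.*
- *A gene passes $F_2$ if, for at least one $y\in\{x,p\}$, some side of $y$ is contained in $Z_3$.*

Two filters are needed because the position of the top is unknown. Treating $x$ and $p$ symmetrically ensures that filtering does not create a false signal.

▶ **Lemma 3.** *Let $x$ be admissible, and let $D=D(x,p;a,b)$.*

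*(a) If $x\ne h$, then $\mathbb E[D\mathbf 1_{F_j}]=0$ for every defined filter. If $x=h$, the same holds conditional on the left route.*

*(b) If $x=h$ and $\ell>3r$, then there is $j^*\in\{1,2\}$ such that*

$$\mathbb P(F_j\mid\text{right})\ge1-\delta/2\ \text{ for all }j\le j^*,\qquad \mathbb P(F_{j^*}\mid\text{left})\le\eta:=8m^5e^{-\lambda(\ell-3r)}.$$

The proof is in Appendix A. Part (a) follows from exchangeability. For part (b), we show that a gene can be filtered incorrectly only if some lineage escapes many taxa. The definitions and the lemma also apply with left and right interchanged.

### 3.3 Hybrid Testing

The hybrid is the only representative that attaches to both ends of a sorted list of non-hybrids. Algorithm 1 tests for this property and, in doing so, orders the two taxa at each end. Let $\Lambda=\log(12m^4/\epsilon)$.

**Algorithm 1** Probe$(x,C)$.

1. Sort $C$ as $w_1,\dots,w_N$ using Lemma 1(b).
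2. If $w_1w_2|xw_N$ is flat, reverse the list. If the corresponding pairing for the reversed list is also flat, **reject**.
3. If $\hat D(x,w_N;w_1,w_2)<0$, exchange $w_1$ and $w_2$. Name the resulting list $p,z_1,\dots,z_\ell,b,a$.
4. For each defined filter $F_j$, in increasing order of $j$:
   - Let $S_j$ and $T_j$ be the sums of $D(x,p;a,b)$ and $|D(x,p;a,b)|$ over the genes that pass $F_j$.
   - If $|S_j|>\sqrt{2T_j\Lambda}$, test $j$ *fires*. Exchange $a$ and $b$ if $S_j<0$, and **return** the list.
5. If no test fires, **reject**.

**Algorithm 2** NetSieve.

1. Find five candidates using Lemma 1(a), and let $C$ contain the other representatives.
2. Run Probe$(x,C)$ for each candidate $x$. If exactly one is not rejected, declare it the hybrid $\hat h$. Otherwise, fail.
3. Run Probe on $\hat h$ and the set of all other representatives. **Return** $\hat h$ followed by the resulting list, or fail if Probe rejects.

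In *quartet mode*, the algorithm uses only $F_0$, so its output is a function of the qCFs.

▶ **Theorem 1.** *There is an absolute constant $c_0$ such that, on every member of $\mathcal C(m,f,\gamma)$, NetSieve returns the hybrid block and circular order with probability at least $1-\epsilon$ whenever*

$$k\ge c_0\,\frac{\gamma+\rho}{\gamma^2f^2}\log\frac m\epsilon,\qquad \rho=\min\{e^{-fm},\ m^{14}f^{-3}e^{-\lambda m}\}.$$

*In quartet mode, the same holds with $\rho=e^{-fm}$. Applying NetSieve to all blobs of degree at least 10 takes $O(n\log(n)k)$ time.*

**Proof.** Assume $\mathcal E$, and consider a call to Probe with $h\notin C$. By symmetry, suppose that the list is increasing after step 2, apart from its end pairs. By (1), a non-hybrid $x$ passes step 2 only if it is admissible. The hybrid always passes, because one route has probability at least $1/2$. In both cases, step 3 orders the first two taxa correctly. Exchanging $a$ and $b$ only changes the signs of the $S_j$, so we may analyze step 4 with $b<a$.

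The statistics in step 4 are thus determined by $x$, $C$, and the direction of the list. We call this triple a *configuration*. In step 2 of NetSieve, $C$ is the complement of five representatives that include $h$. Counting also the final call with $\hat h=h$, there are at most $10\binom{m-1}4+2\le m^4$ configurations. We show, without conditioning on $\mathcal E$, that step 4 errs with probability at most $6e^{-\Lambda}$ for each fixed admissible configuration. A union bound and (2) then prove correctness.

Let $\mu_j=\mathbb E[D\mathbf 1_{F_j}]$ and $v_j=\mathbb E[|D|\mathbf 1_{F_j}]$. Conditional on $T_j$, the statistic $S_j$ is a sum of $T_j$ independent signs with mean $\mu_j/v_j$. By Hoeffding's inequality, each one-sided deviation exceeding $\sqrt{2T_j\Lambda}$ has probability at most $e^{-\Lambda}$. If $x\ne h$, every $\mu_j$ is zero by Lemma 3(a), so some test fires with probability at most $6e^{-\Lambda}$.

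Now let $x=h$. On the left route, the quartet $hp|ba$ has internal length at least $(m-7)f$. Hence $v_0\le g_R+e^7e^{-fm}$. If $\ell>3r$, Lemma 3(b) also gives $v_{j^*}\le g_R+\eta$. Since $\ell\ge m-8$ and $e^{\lambda r}\le16m^3/f$, we have

$$\eta=O(m^{14}f^{-3}e^{-\lambda m}).$$

If $\ell\le3r$, the expression defining $\eta$ exceeds 1, so $e^{-fm}=O(\rho)$. In all cases, we can therefore choose $i\in\{0,j^*\}$ with $v_i\le g_R+O(\rho)$. We take $i=0$ when only $F_0$ is used.

For every $j\le i$, equation (1) and Lemma 3 give

$$\mu_j=g_R\,\mathbb E[D\mathbf 1_{F_j}\mid\text{right}]\ge g_R\big(\delta-\mathbb P(F_j^c\mid\text{right})\big)\ge g_R\delta/2.$$

Thus, one of these tests fires with the wrong sign with probability at most $3e^{-\Lambda}$.

It remains to show that test $i$ fires if it is reached. Since $g_R\ge\gamma$, our choice of $k$ gives $kv_i\ge k\mu_i^2/v_i>16\Lambda$. By the Chernoff bound, $T_i\ge kv_i/2$ except with probability $e^{-\Lambda}$. When this holds, $T_i\mu_i/v_i>2\sqrt{2T_i\Lambda}$, so test $i$ fires except with probability $e^{-\Lambda}$. The total error is at most $5e^{-\Lambda}$.

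For the running time, preprocess the gene trees for lowest common ancestor queries in $O(n\log(n)k)$ time, as in [6]. Each contrast then costs $O(k)$. Restricting a gene tree to the representatives costs $O(m\log m)$, after which each filter costs $O(m)$. There are at most six calls to Probe per blob, and the blob degrees sum to $O(n)$. ◀

## 4 Lower Bounds

Both lower bounds use the same two networks. They have the same TOB and the same hybrid, and they differ only in the order of two taxa.

### 4.1 Two Networks

Let $q=m-3$. The network $\mathcal N_a$ has $m$ taxa and one blob, with circular order $h,1,\dots,q,b,a$. Its root is the top of the cycle.

- The left arm is the path from the root through $u_q,\dots,u_1$. Each of its $q$ edges has length $f$.
- The right arm has an edge of length 1 from the root to $u_b$, followed by an edge of length $f$ to $u_a$.
- The reticulation edges from $u_1$ and $u_a$ have inheritance proportions $1-\gamma$ and $\gamma$.

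The network $\mathcal N_b$ is obtained by exchanging the labels $a$ and $b$. Both networks belong to $\mathcal C(m,f,\gamma)$, and their circular orders differ.

In $\mathcal N_a$, let $P$ be the gene tree law conditional on the left route. Conditional on the right route, $h$ and $a$ coalesce on the edge $u_bu_a$ with probability $\delta$. Let $Q_a$ be the law when they do, and let $Q_0$ be the law when they do not. Both $P$ and $Q_0$ are invariant under exchanging $a$ and $b$. Let $Q_b$ be the image of $Q_a$ under this exchange. The two gene tree laws are then

$$\mathbb P_x=(1-\gamma)P+\gamma(1-\delta)Q_0+\gamma\delta\,Q_x,\qquad x\in\{a,b\}.\tag{4}$$

Inequalities between laws are meant pointwise. Let $P^\circ$ be $P$ conditioned on $a$ and $b$ reaching the root separately, so $P\ge P^\circ/e$. The law $P^\circ$ is generated by a single coalescent population that the taxa enter at times

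$$t_h=0,\qquad t_i=(i-1)f\quad(1\le i\le q),\qquad t_b=t_a=L:=qf.$$

### 4.2 Estimators Based on Gene Trees

▶ **Theorem 2.** *There is an absolute constant $c>0$ such that any estimator that distinguishes $\mathcal N_a$ from $\mathcal N_b$ using $k$ gene trees, with error at most $\epsilon<1/4$ on each, requires*

$$k\ge c\,\frac{\gamma+m^{-8}e^{-(\sqrt{2f}+3f)m}}{\gamma^2f^2}\log\frac1{4\epsilon}.$$

**Proof.** By the Bretagnolle–Huber inequality [17], the two error probabilities sum to at least $\frac12\exp(-k\,\mathrm{KL}(\mathbb P_a\|\mathbb P_b))$. Moreover,

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_b)\le\chi^2(\mathbb P_a\|\mathbb P_b)=\gamma^2\delta^2\sum_G\frac{(Q_a(G)-Q_b(G))^2}{\mathbb P_b(G)}.\tag{5}$$

We bound (5) in two ways.

Under $Q_a$, the right arm delivers one of two forests to the root: $\{(h,a),b\}$ or $\{((h,a),b)\}$. Under $Q_0$, these have probabilities $(e^{-1}-e^{-3})/2$ and $(2-3e^{-1}+e^{-3})/6$, both greater than $1/7$. Hence $Q_a,Q_b\le7Q_0$. Since $\mathbb P_b\ge\gamma Q_0/e$, expression (5) is $O(\gamma f^2)$.

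For the second bound, let $\mathcal H$ be the timed genealogy of $1,\dots,q$ on the left arm. Let $K_t$ count its lineages, and put $X=\int_0^LK_t\,dt$. Let $R_{\mathcal H}$ be the gene tree law given $\mathcal H$ when $h,a,b$ reach the root as three additional singleton lineages. Write $R=\mathbb ER_{\mathcal H}$.

Under $R_{\mathcal H}$, any prescribed first one or two mergers above the root occur with probability at least $m^{-4}$. Such mergers produce the two forests above, so $Q_a,Q_b\le m^4R$. Under $P^\circ$ and given $\mathcal H$, the lineage of $h$ reaches the root as a singleton with probability $e^{-X}$. Therefore, $P^\circ\ge\mathbb E[e^{-X}R_{\mathcal H}]$. The Cauchy–Schwarz inequality and Lemma 2(b) give

$$\sum_G\frac{R(G)^2}{P^\circ(G)}\le\sum_G\mathbb E[e^XR_{\mathcal H}(G)]=\mathbb Ee^X\le e^{(\sqrt{2f}+3f)m}.$$

Since $\mathbb P_b\ge P^\circ/6$, expression (5) is $O(\gamma^2f^2m^8e^{(\sqrt{2f}+3f)m})$. Averaging the two resulting lower bounds on $k$ proves the theorem. ◀

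### 4.3 Estimators Based on Quartet Concordance Factors

Let $\phi(G)$ be the vector of the $3\binom m4$ quartet indicators of a tree $G$. Observing all qCFs is equivalent to observing the integer vector $\sum_{g=1}^k\phi(G_g)$. A variance calculation would not give a lower bound, because an estimator could exploit nonlinear or arithmetic relations among the counts. We instead bound the total variation distance (TV) between the laws of the entire table.

Put $\beta=\gamma\delta$, and rewrite (4) as $\mathbb P_x=(1-\beta)\nu+\beta Q_x$. The *background* law $\nu$ satisfies $\nu\ge P^\circ/6$. Let $\Sigma_i$ be the sum of $\phi$ over $i$ independent background genes, and let $s=\lceil k/2\rceil$. For an integer vector $v$, define

$$\|v\|=\mathrm{TV}(\Sigma_s,\Sigma_s+v).$$

This measures how visible a change of $v$ is against the background. Translation invariance and the triangle inequality give $\|-v\|=\|v\|$ and $\|v+v'\|\le\|v\|+\|v'\|$.

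We first show that replacing one typical background gene by another is nearly invisible. This is an instance of the entropy method for random walks [12, 8, 4].

▶ **Lemma 4.** *Let $\kappa^2=m^4\log(k+1)/k$. There is a function $\Delta\ge0$ on trees such that $\mathbb E_{P^\circ}\Delta^2\le6\kappa^2$ and $\|\phi(G)-\phi(G')\|\le\Delta(G)+\Delta(G')$ for all trees $G,G'$.*

**Proof.** Set $\Delta(G)=\mathrm{TV}(\Sigma_s+\phi(G),\Sigma_{s+1})$. The second assertion is the triangle inequality.

The entropy increment $\mathrm{Ent}(\Sigma_{i+1})-\mathrm{Ent}(\Sigma_i)$ equals the mutual information between $\Sigma_{i+1}$ and its first summand. By data processing, it is non-increasing in $i$. Each coordinate of $\Sigma_s$ takes at most $s+1$ values, so the increment at $i=s$ is at most

$$\mathrm{Ent}(\Sigma_s)/s\le m^4\log(s+1)/s.$$

This increment is also the mean of $\mathrm{KL}(\Sigma_s+\phi(G)\,\|\,\Sigma_{s+1})$ over $G\sim\nu$. Pinsker's inequality gives $\mathbb E_\nu\Delta^2\le\kappa^2$. Finally, $P^\circ\le6\nu$. ◀

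Trees from $Q_a$ can be very atypical for the background, which is why filtering works. Nevertheless, we can express their effect on the table through short integer combinations of typical trees. A condition of this kind also appears in the local limit theorem of Kuperberg, Lovett, and Peled [13].

For a coloring $\xi$ of the taxa with colors $0,1,2,3$, define

$$V(\xi)=\sum_{x_0,x_1,x_2,x_3:\ \xi(x_i)=i}\big(\mathbf e_{x_0x_1|x_2x_3}-\mathbf e_{x_0x_2|x_1x_3}\big),$$

where the $\mathbf e$'s are coordinate vectors. If the color classes are the four subtrees around an edge, then $V(\xi)$ is the difference in $\phi$ made by a nearest neighbor interchange on that edge.

Suppose that all four colors occur. The *anchor* of a color is its first taxon in the order $h,1,\dots,q,b,a$. Let $\theta(\xi)$ be the probability under $P^\circ$ that no two anchors have coalesced by time $L$. The next lemma shows that only the anchors matter, however unlikely the full coloring may be.

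▶ **Lemma 5.** *For every coloring $\xi$ that uses all four colors, $\|V(\xi)\|=O\big(m^8\kappa/\sqrt{\theta(\xi)}\big)$.*

**Proof.** We generate a typical coloring with the same anchor colors, perturb it at no more than four taxa, and interpolate.

*A typical coloring.* Run the process $P^\circ$. Let $\Omega$ be the event that, at some time at least $L+1$, exactly four lineages remain and each carries one anchor. The anchors are still separate at time $L+1$ with probability $e^{-6}\theta(\xi)$. When the lineages present at that time have been reduced to four, at least one quadruple of them is still separate. Exchangeability therefore gives

$$\mathbb P(\Omega)\ge e^{-6}\theta(\xi)/m^4.\tag{6}$$

On $\Omega$, give every taxon the color of the anchor in its lineage. Let $\sigma(\zeta)$ be the probability that $\Omega$ occurs and produces the coloring $\zeta$.

Given the history up to the first time at which $\Omega$ is realized, the three unrooted resolutions of the four lineages are equally likely. Two of them differ in $\phi$ by $V(\zeta)$. By Lemma 4, $\|V(\zeta)\|^2$ is at most six times the conditional mean of $\Delta^2$. Hence

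$$\sum_\zeta\sigma(\zeta)\|V(\zeta)\|^2\le36\kappa^2.\tag{7}$$

*Perturbation.* For a set $J$ of non-anchors, let $\zeta^J$ agree with $\xi$ on $J$ and with $\zeta$ elsewhere. We claim that, for each non-anchor $j$, the image of the measure $\sigma$ under $\zeta\mapsto\zeta^{\{j\}}$ is at most $2m\sigma$.

Fix a coloring $\zeta'$ of the taxa other than $j$. Let $A$ be the event that the genealogy with $j$ removed satisfies the definition of $\Omega$ and produces $\zeta'$. The total $\sigma$-mass of the extensions of $\zeta'$ is at most $\mathbb P(A)$.

Now add $j$ to a genealogy in $A$. The anchor of color $\xi(j)$ is present when $j$ enters. Fewer than $m$ other lineages are present at any time. Thus, the first merger of $j$ is with the lineage of that anchor, within one time unit, with probability at least $\int_0^1e^{-mt}dt\ge1/(2m)$. This merger occurs by time $L+1$. The extension of $\zeta'$ that gives $j$ the color $\xi(j)$ therefore has $\sigma$-mass at least $\mathbb P(A)/(2m)$, proving the claim.

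Applying the claim at most four times to (7) gives

$$\sum_\zeta\sigma(\zeta)\|V(\zeta^J)\|^2\le36(2m)^4\kappa^2\qquad\text{whenever }|J|\le4.\tag{8}$$

*Interpolation.* Each coordinate of $V$ depends on the colors of only four taxa. Its mixed differences of order greater than four therefore vanish. Möbius inversion over sets $I$ of non-anchors gives, for every $\zeta$ in the support of $\sigma$,

$$V(\xi)=\sum_{|I|\le4}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}\,V(\zeta^J).$$

There are at most $16\binom m4\le m^4$ terms. Apply subadditivity and average over $\zeta\sim\sigma/\mathbb P(\Omega)$. By (6), (8), and the Cauchy–Schwarz inequality, each term contributes $O(m^4\kappa/\sqrt{\theta(\xi)})$. ◀

▶ **Theorem 3.** *The total variation distance between the complete qCF tables of $k$ genes from $\mathcal N_a$ and from $\mathcal N_b$ is*

$$O\big(\gamma f\,m^{12}e^{fm/2}\sqrt{k\log(k+1)}\big).$$

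*Consequently, there is an absolute constant $c>0$ such that any qCF estimator that distinguishes these networks, with error at most $1/8$ on each, requires*

$$k\ge\frac{c\,e^{-fm}}{m^{24}\gamma^2f^2\log(1/(\gamma f))}.$$

**Proof.** Let $H$ be a gene tree on the taxa other than $h$. Its law is the same in both networks. Attaching $h$ to the pendant edge of $a$ gives a tree $G_a\sim Q_a$. Attaching it to the pendant edge of $b$ gives a tree $G_b\sim Q_b$.

Move $h$ from the first position to the second along the path from $a$ to $b$ in $H$. Passing an internal vertex $v$ is a nearest neighbor interchange. Its coloring $\xi_v$ has as color classes $\{h\}$ and the leaf sets of the three components of $H-v$. By Lemma 5,

$$\|\phi(G_a)-\phi(G_b)\|\le O(m^8\kappa)\sum_v\theta(\xi_v)^{-1/2}.\tag{9}$$

The anchors of $\xi_v$ are $h,1,y,z$, in that order, for some taxa $y,z$. Counting the pairs of anchors present at each time gives

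$$\theta(\xi_v)=\exp\big(-t_y-3(t_z-t_y)-6(L-t_z)\big).$$

Fix $y,z$. At most one vertex $v$ has these anchors, namely the median of $1,y,z$ in $H$. If two of $1,y,z$ coalesce on the left arm, they belong to a clade containing neither $a$ nor $b$. No vertex on the path from $a$ to $b$ separates such a clade. Therefore, these anchors occur with probability at most

$$\exp\big(-(t_z-t_y)-3(L-t_z)\big).$$

Multiplying this probability by $\theta^{-1/2}$ gives $e^{t_z/2}\le e^{fm/2}$. Summing over $y,z$ in (9), we obtain

$$\mathbb E\|\phi(G_a)-\phi(G_b)\|=O(m^{10}\kappa\,e^{fm/2}).\tag{10}$$

Now generate the two samples together. Independently mark each gene with probability $\beta$. For each marked gene, draw a pair $(G_a,G_b)$ as above, and draw the other genes from $\nu$. By Markov's inequality, more than $k/2$ genes are marked with probability at most $2\beta$.

Otherwise, there are at least $s$ background genes. Conditional on the marks and the marked trees, the two tables are translates of the same background sum. Their distance is at most the sum of $\|\phi(G_a)-\phi(G_b)\|$ over the marked genes, since adding further independent genes cannot increase total variation. By convexity and (10), the unconditional distance is at most

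$$2\beta+k\beta\cdot O(m^{10}\kappa\,e^{fm/2}).$$

This proves the first assertion, because $\beta\le\gamma f$.

Error at most $1/8$ on each network requires distance at least $3/4$. Either $k>(\gamma f)^{-2}$ or $\log(k+1)\le3\log(1/(\gamma f))$, and the second assertion follows in both cases. ◀

### 4.4 Theoretical and Practical Considerations

Theorems 1, 2, and 3, together with $k_{\rm qCF}\ge k_{\rm tree}$, give the two sample complexities.

▶ **Corollary 1.** *For $m\ge10$, $0<f\le1$, and $0<\gamma\le1/2$, the following hold up to absolute constants:*

$$\frac{\gamma+m^{-8}e^{-(\sqrt{2f}+3f)m}}{\gamma^2f^2}\ \lesssim\ k_{\rm tree}\ \lesssim\ \frac{\gamma+m^{14}f^{-3}e^{-(\sqrt{2f}-f)m}}{\gamma^2f^2}\log m,$$

$$\frac{\gamma+m^{-24}e^{-fm}/\log(1/(\gamma f))}{\gamma^2f^2}\ \lesssim\ k_{\rm qCF}\ \lesssim\ \frac{\gamma+e^{-fm}}{\gamma^2f^2}\log m.$$

In particular, suppose that $m$ exceeds a sufficiently large constant times $f^{-1/2}\log(1/(\gamma f))$. Then NetSieve needs $O(\gamma^{-1}f^{-2}\log m)$ genes, which is optimal up to the factor $\log m$. More precisely, for fixed small $f$ and $\gamma\to0$, the requirement falls to $\gamma^{-1-o(1)}$ at degree $(1+O(\sqrt f))\log(1/\gamma)/\sqrt{2f}$ for gene trees. For qCFs, it does so only at degree $(1+o(1))\log(1/\gamma)/f$. Choosing the degree between these thresholds gives the separation.

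▶ **Corollary 2.** *Let $f=1/m$ and $\gamma=e^{-\sqrt m}$. NetSieve reconstructs each of the $m$-taxon blobs $\mathcal N_a$ and $\mathcal N_b$ with probability at least $7/8$ from*

$$O(\gamma^{-1}m^2\log m)=\gamma^{-1-o(1)}$$

*genes. Every qCF estimator that does so requires*

$$\Omega(\gamma^{-2}m^{-23})=\gamma^{-2+o(1)}$$

*genes. For all parameters in Corollary 1, $k_{\rm qCF}=O(k_{\rm tree}^2\log m)$.*

**Proof.** Here $m^{14}f^{-3}e^{-\lambda m}=m^{17}e^{1-\sqrt{2m}}=O(\gamma)$, whereas $e^{-fm}=e^{-1}$. Apply Theorems 1 and 3. The last assertion follows from $k_{\rm qCF}=O((\gamma f)^{-2}\log m)$ and $k_{\rm tree}=\Omega(\gamma^{-1}f^{-2})$. ◀

By (1), the tolerance of [6] on these networks is $\pi=\gamma\delta$. Thus, on the family in Corollary 2, no qCF method improves the bound $O(\pi^{-2}\log n)$ by more than a polylogarithmic factor in $1/\pi$. This includes methods that average qCFs across blocks, form quartet distances, or maximize a quartet pseudo-likelihood. On the same family, gene trees reduce the requirement to $\pi^{-1-o(1)}$, and Theorem 2 shows that this exponent is optimal.

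The results have practical limitations. NetSieve requires the true TOB and a valid bound $f$, and our analysis excludes gene tree error and missing taxa. Estimation error that moves the hybrid across a gene tree could overwhelm the small probability in Lemma 3(b). The polynomial factors are also large, so the proven separation requires very small $\gamma$. We have not evaluated NetSieve experimentally.

## 5 Conclusions

Dai and Molloy showed that level-1 blobs are computationally easy to reconstruct once the tree of blobs is known. We have determined the statistical cost of the same task for blobs of degree at least 10, up to the factors in Corollary 1. Large blobs can require far fewer genes than small ones, because their many lineages make it difficult for ILS to imitate hybridization. When edges are short, much of this advantage is lost by adding quartet counts across genes. Filtering the genes first retains it at no asymptotic cost in running time.

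Two questions remain particularly relevant. The first is how much of the gain survives gene tree estimation error. The second is whether similar filters can reduce the number of genes needed to estimate the tree of blobs, which the experiments in [6] identify as the main source of error.

## References

1. E. S. Allman, H. Baños, J. A. Rhodes, and K. Wicke. NANUQ+: a divide-and-conquer approach to network estimation. *Algorithms for Molecular Biology*, 20:14, 2025.
2. E. S. Allman, J. H. Degnan, and J. A. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *Journal of Mathematical Biology*, 62:833–862, 2011.
3. H. Baños. Identifying species network features from gene tree quartets under the coalescent model. *Bulletin of Mathematical Biology*, 81:494–534, 2019.
4. I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43:2332–2373, 2015.
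5. J. Cummings, M. Curiel, B. Currie, B. Kagy, U. Ranasinghe, and J. A. Rhodes. Identifiability of phylogenetic networks and quintet concordance factors. arXiv:2608.03544, 2026.
6. J. Dai and E. K. Molloy. Is level-1 blob reconstruction under the network multispecies coalescent easy? In *WABI 2026*, LIPIcs 390. doi:10.4230/LIPIcs.WABI.2026.1.
7. E. Y. Durand, N. Patterson, D. Reich, and M. Slatkin. Testing for ancient admixture between closely related populations. *Molecular Biology and Evolution*, 28:2239–2252, 2011.
8. A. Erschler and A. Karlsson. Homomorphisms to ℝ constructed from random walks. *Annales de l'Institut Fourier*, 60:2095–2113, 2010.
9. F. Foutel-Rodier, A. Lambert, and E. Schertzer. Kingman's coalescent with erosion. arXiv:1907.05845, 2019.
10. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones, and S. Kelk. Reconstructing semi-directed level-1 networks using few quarnets. *Journal of Computer and System Sciences*, 152:103655, 2025.
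11. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones, and S. Kelk. Bounds on the sequence length sufficient to reconstruct binary level-1 phylogenetic networks under the CFN model. arXiv:2511.22736, 2025.
12. V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.
13. G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 27:919–972, 2017.
14. E. Mossel and S. Roch. Distance-based species tree estimation: information-theoretic trade-off between number of loci and sequence length under the coalescent. arXiv:1504.05289, 2015.
15. S. Shekhar, S. Roch, and S. Mirarab. Species tree estimation using ASTRAL: how many genes are enough? *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 15:1738–1747, 2018.
16. C. Solís-Lemus and C. Ané. Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting. *PLOS Genetics*, 12:e1005896, 2016.
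17. A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.
18. Y. Yu, J. H. Degnan, and L. Nakhleh. The probability of a gene tree topology within a phylogenetic network with applications to hybridization detection. *PLOS Genetics*, 8:e1002660, 2012.

## A Supplemental Methods

**Proof of Lemma 2.** Let $c_t$ be the time since the latest arrival, divided by $f$ and capped at 1. For a parameter $\alpha>0$, put

$$Y_t=K_t+c_t+\alpha,\qquad \psi(y)=y(y+1).$$

At each arrival after the first, $K_t$ increases by 1 and $c_t$ falls from 1 to 0, so $Y_t$ is unchanged. Coalescences occur at rate $\binom{K_t}2$ and decrease $Y_t$ by 1. Also, $Y_0=1+\alpha$.

(a) Choose $\alpha$ with $\alpha(\alpha+2)=2/f$. Then $\alpha f=\sqrt{2f+f^2}-f\ge\lambda$. The drift of the process $\exp(-\int_0^tK)/\psi(Y_t)$, divided by its current value, is

$$-K+\frac{K(K-1)}{Y-1}-\dot c\left(\frac1Y+\frac1{Y+1}\right).$$

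Since $K+\alpha\le Y\le K+\alpha+1$, the first two terms sum to at most $-\alpha K/(K+\alpha+2)$, which is negative. When $\dot c=1/f$, the whole expression is at most

$$-\frac{\alpha K+2/f}{K+\alpha+2}=-\alpha.$$

Before time $t_s$, we have $\dot c=1/f$ for a total time of $(s-1)f$, and $\dot c=0$ otherwise. Therefore,

$$\mathbb E\left[\frac{\exp(-\int_0^{t_s}K)}{\psi(Y_{t_s})}\right]\le\frac{e^{-\lambda(s-1)}}{\psi(1+\alpha)}.$$

The result follows from $Y_{t_s}\le s+\alpha$, $\psi(s+\alpha)\le s^2\psi(1+\alpha)$, and $e^\lambda<2$.

(b) Choose $\alpha=\sqrt{2/f}$. Now $\dot c=1/f$ between arrivals throughout $[0,sf]$. The drift of $\exp(\int_0^tK)\psi(Y_t)$, divided by its current value, is

$$K-\frac{K(K-1)}{Y+1}+\frac1f\left(\frac1Y+\frac1{Y+1}\right)\le\frac{K(\alpha+3)+\alpha^2}{K+\alpha}\le\alpha+3.$$

Since $Y_t\ge Y_0$, it follows that $\mathbb E\exp(\int_0^{sf}K)\le e^{(\alpha+3)sf}=e^{(\sqrt{2f}+3f)s}$. ◀

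**Proof of Lemma 3.** (a) Restrict the process to $C\cup\{x\}$. If $x=h$, condition on the left route and regard $h$ as having position 0. By admissibility, $x,p$ are the first two taxa and $b,a$ are the last two.

If $\tau>\max\{x,p\}$, then $x$ and $p$ enter a common population on the left arm before either meets another lineage. Otherwise, $a$ and $b$ do so on the right arm. The gene tree law is therefore invariant under at least one of the exchanges $x\leftrightarrow p$ and $a\leftrightarrow b$. Both exchanges preserve every filter and negate $D$, so $\mathbb E[D\mathbf 1_{F_j}]=0$.

(b) We use two observations about the rooted gene tree restricted to $Z\cup\{y\}$. Let $\Gamma$ be a nonempty proper subset of $Z$.

1. If $\Gamma$ is a clade, then $\Gamma$ lies within one side of $y$.
2. If $\Gamma\cup\{y\}$ is a clade, then one side of $y$ is contained in $\Gamma$, and the other contains $Z\setminus\Gamma$.

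Our choice of $r$ gives $2m^3e^{-\lambda r}\le\delta/2$. There are two cases.

*Case 1: $Z_0\cup Z_1$ lies on the left arm.* Take $j^*=1$.

Condition on the left route. If $y\in\{h,p\}$ does not escape $Z_0$, then observation 2 gives a side of $y$ contained in $Z_0$. By (3),

$$\mathbb P(F_1\mid\text{left})\le4m^2e^{-\lambda(\ell-3r)}\le\eta.$$

Now condition on the right route. By (3), with probability at least $1-\delta/2$, no taxon of $Z_0$ escapes $Z_1$. Each taxon of $Z_0$ then belongs to a clade that meets $Z_1$ and omits both $h$ and $Z_3$. By observation 1, every side of $h$ that meets $Z_0$ also meets $Z_1$. Hence, the gene passes $F_1$.

*Case 2: $Z_0\cup Z_1$ does not lie entirely on the left arm.* Then $Z_2\cup Z_3$ lies on the right arm. Take $j^*=2$.

Condition on the right route. With probability at least $1-\delta/2$, the taxon $h$ does not escape $Z_3$. By observation 2, one side of $h$ is then contained in $Z_3$, and the other contains $Z_2$. The gene passes both $F_1$ and $F_2$.

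Now condition on the left route, and let

$$U_L=\{z\in Z:z<\tau\},\qquad U_R=\{z\in Z\setminus Z_3:z>\tau\}.$$

Then $|U_L|+|U_R|\ge\ell-r-1\ge\ell-3r$. Suppose that $y\in\{h,p\}$ has a side contained in $Z_3$. We claim that two events must occur.

First, $y$ escapes $U_L$. Otherwise, observation 2 would give one side contained in $U_L$ and another containing $Z_2$, and neither would be contained in $Z_3$.

Second, some taxon of $Z_3$ escapes $U_R$. Otherwise, each taxon of $Z_3$ would belong to a clade that meets $U_R$ and is formed strictly below the highest vertex of $U_R$. Such a clade omits $y$ and $z_1$. By observation 1, every side meeting $Z_3$ would then also meet $U_R$.

These two events are determined on different arms, so they are independent given the route. By (3), they both occur with probability at most

$$2m^2e^{-\lambda|U_L|}\cdot2m^3e^{-\lambda|U_R|}\le4m^5e^{-\lambda(\ell-3r)}.$$

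Summing over $y\in\{h,p\}$ gives $\mathbb P(F_2\mid\text{left})\le\eta$. ◀
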